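\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Discontinuous glass transitions in the random feedback vertex set
problem at degree five and from degree thirty-five on}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the spin glass model of the feedback vertex set problem on random
$K$-regular graphs, the replica-symmetric solution becomes locally unstable at
an inverse temperature $\beta_l$, a dynamical transition occurs at $\beta_d$,
and condensation occurs at $\beta_c$. Numerical work indicated that
$\beta_d=\beta_l$ for $K<40$ and $\beta_d=\beta_c$ for $K<64$, so that only
dense graphs would have a discontinuous glass transition. We ask whether the
order of the transition is really monotone in the degree, and show that it
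cannot be continuous throughout the sparse range. We prove
$\beta_d<\beta_c<\beta_l$ for $K=5$ and for every $K\geq35$. At $K=5$ both
transitions occur although the replica-symmetric solution is locally stable at
every temperature. For all these degrees the order parameter jumps at
$\beta_d$. Just below $\beta_c$, along an infinite sequence of graph sizes,
every reversible local dynamics remembers its equilibrium starting point for an
exponentially long time. For $6\leq K\leq34$ we prove that a solution of the
one-step replica-symmetry-breaking equation branches off continuously at
$\beta_l$, without excluding an earlier jump.
\end{abstract}

\maketitle

\section{Introduction}

Deleting a feedback vertex set (FVS) from a graph leaves a forest. Small sets
of this kind in random regular graphs have been studied by combinatorial
methods \cite{BWZ} and by the cavity method \cite{Zhou,GS}. Zhou \cite{Zhou}
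replaced the global condition of having no cycle by local constraints, and so
obtained a spin model whose low-energy configurations give small feedback
vertex sets.

Qin, Zeng and Zhou \cite{QZZ} studied three inverse temperatures of this model:
the point $\beta_l$ where the replica-symmetric (RS) solution becomes locally
unstable, the dynamical point $\beta_d$, and the condensation point $\beta_c$.
They solved the one-step replica-symmetry-breaking (1RSB) equation numerically
and found, for degree $K$, that $\beta_d=\beta_l$ when $K<40$ and
$\beta_d=\beta_c$ when $K<64$. In this picture sparse graphs have one
continuous transition and dense graphs have two separate ones. We ask whether
two separate transitions really require a dense graph.

They do not. We prove that $\beta_d<\beta_c<\beta_l$ at $K=5$, where
$\beta_l=\infty$, and at every $K\geq35$. For the degrees in between, the
bifurcation at $\beta_l$ is continuous. In particular neither of the two
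numerical equalities is exact in its whole reported range. The gaps may be very
small near $K=35$. Note that \cite{QZZ} locates $\beta_c$ by the sign of a
computed complexity, whereas we define it by the behavior of the Gibbs measure
that this computation is meant to detect.

M\'ezard and Montanari \cite{MM} identified the dynamical transition with the
onset of reconstruction on a tree, for which $\beta_l$ is the Kesten--Stigum
threshold. Sly \cite{Sly} showed that a second-order expansion can separate
these two points in the Potts model. Such expansions were extended in
\cite{LN,RSZ}, and Sec.~\ref{sec:local} adapts the idea to a tree process with
dependent siblings. On random graphs, Coja-Oghlan \emph{et al.} \cite{CEJKK},
building on \cite{GM}, proved weak inequalities between the three thresholds
for models with soft constraints and with symmetry and convexity properties.
Chen, Wang and Zhang \cite{CWZ} recently described the RS phase of the
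hard-core and antiferromagnetic Potts models on random regular graphs. These
results do not cover the FVS model, which has hard constraints and is not
antiferromagnetic. Our proofs use no convexity or interpolation bound. They
borrow the planted ensemble \cite{AC}, the use of held-out edges to turn an
estimator into a test (see \cite{MSS}), the Franz--Parisi potential \cite{FP},
and the link between block dynamics and point-to-set correlations \cite{MS}.

Section~\ref{sec:model} defines the model and states the results.
Section~\ref{sec:local} studies the bifurcation at $\beta_l$. We prove
$\beta_c<\beta_l$ in Sec.~\ref{sec:cond} and $\beta_d<\beta_c$ in
Sec.~\ref{sec:dyn}. Two auxiliary lemmas are proved in the appendices.

\section{Model and replica-symmetric solution}
\label{sec:model}

Throughout, $K\geq5$, $k=K-1$ and $r=k^{-1/2}$. The inverse temperature $\beta$
may be any real number. Constants may depend on $K$. For distributions,
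$\|\cdot\|$ is the $\ell^1$ norm.

\subsection{Legal configurations}

The graph $G$ has $N$ vertices with $K$ half-edges each, joined by a uniformly
random perfect matching. It is simple with probability bounded away from zero
\cite{Wormald}. Since $\ln Z$ is concentrated (Sec.~\ref{sec:planted}), our
conclusions also hold for random simple regular graphs.

Each vertex is empty or occupied. An occupied vertex is either a root or points
along one of its half-edges. A configuration is legal if no vertex points to an
empty vertex and every edge with two occupied ends carries exactly one pointer.
Its weight $W(\sigma)$ has one factor $e^{-\beta}$ for each empty vertex. The
partition function $Z$ is the total weight of the legal configurations, and
$\mu=W/Z$. This is the model of \cite{Zhou,QZZ}.

Give a half-edge the symbol $0$ if its vertex is empty, $+$ if its vertex
points along it, and $-$ otherwise. Its \emph{label} is its own symbol followed
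by that of its partner. The legal labels are
\[
 (0,0),\quad(0,-),\quad(-,0),\quad(+,-),\quad(-,+),
\]
and the two halves of an edge carry mutually reversed labels $x$ and $\bar x$.
The $K$ labels at a vertex form its \emph{star}. The weight
$\psi(x_1,\dots,x_K)$ of a star is $e^{-\beta}$ if all first symbols are $0$.
It is $1$ if none of them is $0$ and at most one is $+$, and it is zero
otherwise. We regard a configuration as a labeling $(\sigma_g)$ of the
half-edges. Let $O(\sigma)$ be the empirical distribution of its labels, and
let the \emph{overlap} $O(\sigma,\tau)$ be that of the pairs
$(\sigma_g,\tau_g)$.

\subsection{The fixed point and the tree process}

Write the cavity probabilities of being empty, a root, or an occupied non-root
as $(1-u,u,s)/(1+s)$. The belief-propagation (BP) equation of \cite{Zhou}
becomes
\begin{equation}
 u=\Bigl[1+e^{-\beta}\prod_{j=1}^k(1+s_j)\Bigr]^{-1},\qquad
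 s=u\sum_{j=1}^k(u_j+s_j).
 \label{eq:BP}
\end{equation}
Its homogeneous fixed points are given by
\begin{equation}
 s=\frac{ku^2}{1-ku},\qquad e^{\beta}=\frac{u(1+s)^k}{1-u},\qquad 0<u<1/k.
 \label{eq:fp}
\end{equation}
Here $\beta$ increases from $-\infty$ to $\infty$ with $u$, so the fixed point
is unique. Put $z=1+u^2+2s$. The RS value of $N^{-1}\ln Z$ is
\begin{equation}
 \Phi(\beta)=-\ln u-\frac{k-1}{2}\ln z.
 \label{eq:Phi}
\end{equation}
Let $\sqrt z\,m(x)$ equal $1-u$, $u+s$ or $u$ when the second symbol of $x$ is
$0$, $-$ or $+$, respectively. Define
\begin{equation}
 \pi(x)=m(x)m(\bar x),\qquad
 \nu(x_1,\dots,x_K)=e^{-\Phi}\psi(x_1,\dots,x_K)\prod_j m(x_j).
\end{equation}
By Eq.~(\ref{eq:fp}) these are probability distributions, and every marginal of
$\nu$ is $\pi$. The \emph{tree measure} on the infinite $K$-regular tree draws
one star from $\nu$, and then draws each further star from $\nu$ conditioned on
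the label already fixed.

Distinguish one half-edge of a vertex as its \emph{stem}, and call the other
$k$ neighbors its children. The \emph{type} of the vertex is $0$ if it is
empty, $X$ if it points to a child, and $R$ otherwise. In the order $0,R,X$ the
type has law
\[
 p=\bigl((1-u)(1+s),\ u(1+u+s),\ s\bigr)/z .
\]
Given the type, the subtree is independent of the rest of the tree. Set
\[
 P_0=\frac{(1-u,u,s)}{1+s},\qquad P_R=(1-u,u,0),\qquad
 P_*=\frac{(0,u,s)}{u+s}.
\]
The children of a vertex of type $0$ or $R$ have independent types with law
$P_0$ or $P_R$. For type $X$, one uniformly chosen child has law $P_*$ and the
others have law $P_R$, independently. The transition matrix $T$ from a vertex
to a given child therefore has rows $P_0$, $P_R$ and $P_R+(P_*-P_R)/k$, and
$pT=p$.

\subsection{The critical inverse temperatures}

Describe an observation $o$ of a subtree by the function
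$\xi(c)=\PP(o|c)/\PP(o)-1$ of the type $c$ of its top vertex. It lies in the
compact convex set $\Xi=\{\xi\geq-1,\ p\xi=0\}$, and $\E\xi=0$. Combining
observations of the $k$ children gives
\begin{equation}
 \hat\xi=\frac{L}{pL}-1,\qquad
 L(c)=\E\Bigl[\prod_{j=1}^k\bigl(1+\xi_j(c_j)\bigr)\Bigm|c\Bigr],
 \label{eq:update}
\end{equation}
where the expectation is over the types $c_j$ of the children. The law of
$\hat\xi$ is obtained by taking the $\xi_j$ independent and reweighting by
$pL$. Up to a change of variables, this map on laws is the 1RSB equation at
Parisi parameter one \cite{MM,QZZ}. Its trivial solution is $\xi=0$. We call
$M=\E\,p(\xi^2)$ the variance of a law.

Let $M_n$ be the variance when all types $n$ generations below are observed. It
is nonincreasing in $n$, and its limit $M_\infty(\beta)$ is the order
parameter. Let $\lambda$ be an eigenvalue of largest modulus of the Jacobian of
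Eq.~(\ref{eq:BP}) with respect to one incoming message. We say that
\emph{RS holds} at $\beta$ if $N^{-1}\E\ln Z\to\Phi$ and the overlap of two
independent samples from $\mu$ tends to $\pi\otimes\pi$ in probability. Define
\[
 \beta_l=\inf\{\beta:k|\lambda|^2\geq1\},\qquad
 \beta_d=\inf\{\beta:M_\infty>0\},\qquad
 \beta_c=\inf\{\beta:\text{RS fails}\}.
\]

\begin{theorem}\label{thm:main}
Let $K=5$ or $K\geq35$. Then $-\infty<\beta_d<\beta_c<\beta_l$, with
$\beta_l=\infty$ for $K=5$. Moreover:

(a) At some $\beta<\beta_l$ we have $\limsup N^{-1}\E\ln Z<\Phi$.

(b) The order parameter jumps: $M_\infty(\beta_d)>0$.

(c) There are $\delta,\gamma>0$ and an infinite set of sizes $N$ such that the
following holds for each $\beta\in(\beta_c-\delta,\beta_c)$. We have
$M_\infty(\beta)>0$. With probability tending to one along these sizes, $G$ is
such that every $\mu$-reversible Markov chain that changes at most $\gamma N$
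labels per step, started from $\mu$, satisfies
\begin{equation}
 \E\|O(\sigma_0,\sigma_{2t})-\pi\otimes\pi\|^2\geq\gamma
 \qquad\text{for all integers }0\leq t\leq e^{\gamma N}.
 \label{eq:memory}
\end{equation}
\end{theorem}

By (a), the strict inequalities also hold if $\beta_c$ is defined by the free
energy alone.

\begin{theorem}\label{thm:cont}
Let $6\leq K\leq34$. Then $\beta_l$ is finite. For $\beta$ slightly above
$\beta_l$ the 1RSB equation has a solution whose variance is of order
$k\lambda^2-1>0$. For some $\delta>0$ it has no solution with $0<M<\delta$ when
$\beta_l-\delta\leq\beta\leq\beta_l$.
\end{theorem}

\subsection{The planted ensemble}
\label{sec:planted}

The planted ensemble is $\PP^*(G,\sigma)=\PP(G)W(\sigma)/\E Z$ for $\sigma$
legal on $G$. In it, $G$ has density $Z/\E Z$ with respect to $\PP$, and
$\sigma$ has law $\mu$ given $G$. Given $\sigma$, the graph is uniform among
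the matchings that join reversed labels. Changing $\beta$ by at most $\delta$
changes every planted probability, and every ratio $W/\E Z$, by a factor of at
most $e^{2\delta N}$.

\begin{lemma}\label{lem:first}
For every $\beta$, $\E Z=e^{N\Phi+o(N)}$. For each $\omega>0$, the planted
probability that the empirical distribution of stars is farther than $\omega$
from $\nu$ is exponentially small. Under $\PP^*$, the labeled neighborhood of
any fixed radius of a random vertex converges to the tree measure.
\end{lemma}

\begin{lemma}\label{lem:close}
Fix $\beta$ and $\eta>0$. There is $\delta>0$ such that the following holds for
large $N$. Let $U,U'$ be events invariant under permutations of the vertices,
each of planted probability at least $e^{-\delta N}$. Then there are
$(G,\sigma)\in U$ and $(G',\sigma')\in U'$ such that the matchings, and also
the labelings, differ at no more than $\eta N$ half-edges.
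\end{lemma}

These lemmas are proved in Appendices~\ref{app:first} and \ref{app:close}.

\begin{lemma}\label{lem:repair}
If $G$ and $G'$ differ at $n$ half-edges, there is a map from the legal
configurations of $G$ to those of $G'$ that changes at most $2Kn$ labels. The
image of any set has at least $e^{-C_0n}$ times the weight of that set, where
$C_0$ is uniform for bounded $\beta$.
\end{lemma}

\begin{proof}
Empty the vertices that own these $n$ half-edges, and turn every other vertex
pointing to one of them into a root. The result is legal on $G'$. The changed
labels lie in a fixed set of size at most $2Kn$, so the map is at most
$5^{2Kn}$-to-one. Each weight changes by a factor of at most $e^{|\beta|n}$.
\end{proof}

We use Azuma's inequality in the following form \cite{Wormald}. If a function
of a uniform perfect matching of $n$ points changes by at most $C$ when two
edges are switched, then it deviates from its mean by $y$ or more with
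probability at most $2e^{-y^2/(nC^2)}$. By Lemma~\ref{lem:repair} this applies
to $\ln Z$.

\section{Local stability and the direction of the bifurcation}
\label{sec:local}

\subsection{Linear stability}

The Jacobian of Eq.~(\ref{eq:BP}) and the restriction of $T$ to mean-zero
functions both have trace $u-s(1-u)/(1+s)$ and determinant $u^2(1-u)/(1+s)$.
With $D=1-ku(1-u)>0$, their characteristic polynomial is
\[
 \chi(\lambda)=(\lambda-u)^2+u(\lambda-u^2)/D .
\]
The determinant lies in $(0,u^2)$ and the trace is less than $u$. Hence
\begin{equation}
 \text{every positive or non-real root of $\chi$ has modulus less than }u<1/k.
 \label{eq:roots}
\end{equation}
At most one root is $\leq-r$, so $1-k|\lambda|^2$ has the sign of $\chi(-r)$.
With $\vartheta=u/r\in(0,r)$, this is the sign of
\begin{equation}
 \mathcal H(r,\vartheta)=D-\frac{u(r+u^2)}{(r+u)^2}
 =1-\frac{\vartheta}{r}+\vartheta^2
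 -\frac{\vartheta(1+r\vartheta^2)}{(1+\vartheta)^2}.
\end{equation}
As $u$ runs through $(0,r^2)$, $D$ decreases and $u/(r+u)^2$ increases. So
$\mathcal H$ decreases strictly, from $1$ to $r(2r-1)/(1+r)$. For $K=5$ the
last value is zero, and therefore $\beta_l=\infty$. For $K\geq6$ there is
exactly one change of sign. At that point, which is $\beta_l$, the roots are
$\lambda=-r$ and a root $\lambda'$ with $|\lambda'|<r^3$.

\subsection{Expansion of the 1RSB equation}

Let $\phi$ be a polynomial with $\phi(0)=0$. Then
$\E\phi(\hat\xi)=\E F(\xi_1,\dots,\xi_k)$, where the $\xi_j$ are independent
and $F=(pL)\,\phi(L/pL-1)$. All entries of $P_0$ are positive, so
$pL\geq p_0\prod_jP_0(1+\xi_j)$ is bounded away from zero on $\Xi^k$. Thus $F$
is smooth there, uniformly for bounded $\beta$.

By inclusion and exclusion, $F=\sum_SF_S$ over nonempty
$S\subseteq\{1,\dots,k\}$, where $F_S$ depends only on $(\xi_j)_{j\in S}$ and
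vanishes when one of these is zero. If only $\xi_j$ is nonzero, then
$L=1+T\xi_j$ and $pL=1$. So $F_{\{j\}}=\phi(T\xi_j)$. Since $\E\xi_j=0$,
Taylor's formula in each variable gives $\E F_S=O(M^{|S|})$. Therefore
\begin{equation}
 \E\phi(\hat\xi)=k\,\E\phi(T\xi)+O(M^2).
 \label{eq:first}
\end{equation}
For $|S|=2$, one more order of the same formula shows that $\E F_S$ is the mean
of the Taylor term of bidegree $(2,2)$, up to $O(M\,\E|\xi|^3)$.

Now let $K\geq6$ and let $\beta$ be near $\beta_l$. Let $\varphi,\varphi'$ be
eigenvectors of $T$ for $\lambda,\lambda'$. Write $\xi=a\varphi+b\varphi'$ and
set
\[
 v=\E a^2,\qquad w=\E(b^2+a^4).
\]
Let $\ell$ be the linear form with $\ell\varphi=1$ and
$\ell\varphi'=\ell1=0$, and put $\Gamma(c)=\E[\varphi(c_1)\varphi(c_2)|c]$.

\begin{lemma}\label{lem:exp}
Uniformly for $\beta$ near $\beta_l$, one step of the 1RSB map gives
\begin{equation}
 \hat v=k\lambda^2v+Bv^2+O\bigl((v+w)^{3/2}w^{1/2}\bigr),\qquad
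 \hat w\leq\tfrac12w+O\bigl((v+w)^2\bigr),
 \label{eq:exp}
\end{equation}
where $B=\binom k2\bigl[(\ell\Gamma)^2-2\lambda^2p\Gamma\bigr]$.
\end{lemma}

\begin{proof}
We have $M=O(v+w)$, and both $k\lambda'^2$ and $k\lambda^4$ are less than
$1/2$. So Eq.~(\ref{eq:first}) gives the second estimate. For the first, take
$\phi=(\ell\xi)^2$. Then
\[
 F(a_1\varphi,a_2\varphi,0,\dots,0)
 =\frac{[\lambda(a_1+a_2)+a_1a_2\,\ell\Gamma]^2}{1+a_1a_2\,p\Gamma},
\]
and the coefficient of $a_1^2a_2^2$ is $(\ell\Gamma)^2-2\lambda^2p\Gamma$. The
remaining terms fit into the stated error because $|\E ab|\leq\sqrt{vw}$,
$\E|\xi|^3=O(\sqrt{vw}+w)$ and $v^2\leq w$.
\end{proof}

\subsection{The sign of the quadratic coefficient}

\begin{lemma}\label{lem:sign}
At $\beta_l$ we have $B<0$ for $6\leq K\leq34$ and $B>0$ for $K\geq35$.
\end{lemma}

\begin{proof}
Give a function $f$ of the type the coordinates $(f_0,f_R,d)$, where
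$d=f_X-f_R$. Let $\rho=1-p_0=(u+s)(1+u)/z$. Then $pf=p_0f_0+\rho f_R+p_Xd$.
Using $s=ku(u+s)$, we find
\begin{equation}
 Tf=\Bigl(\frac{(1-u)f_0+(u+s)f_R+sd}{1+s},\ \ (1-u)f_0+uf_R,\ \
 \frac{(1-u)(f_R-f_0)}{k}+ud\Bigr).
 \label{eq:T}
\end{equation}
Define the product $f\star f'=(f_0f_0',\,f_Rf_R',\,f_Rd'+df_R')$. The offspring
rules give $\Gamma=T\varphi\star T\varphi=\lambda^2\varphi\star\varphi$.

Let $c,c'$ be the types of the two ends of an edge, with its two halves as
stems. From $\pi$, their joint law is
\[
 \frac1z\begin{pmatrix}(1-u)^2&(1-u)u&(1-u)s\\(1-u)u&2u^2&us\\
 (1-u)s&us&0\end{pmatrix}.
\]
Comparison with Eq.~(\ref{eq:T}) gives
\begin{equation}
 \mathcal K(f,f'):=\E[f(c)f'(c')]=p(f\star Tf').
 \label{eq:K}
\end{equation}
So $T$ is self-adjoint for the form $p(f\star f')$, and $1,\varphi,\varphi'$
are orthogonal for this form. Put $m_j=p(\varphi^{\star j})$. We show below
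that $m_2>0$. Then $\ell f=p(\varphi\star f)/m_2$, and
\[
 B=\binom k2\lambda^4\bigl(m_3^2/m_2^2-2m_2\bigr).
\]

For $\lambda=-r$, the last two coordinates of Eq.~(\ref{eq:T}) give, up to a
factor, $\varphi=(-\alpha,\,1,\,-\rho\eta/p_X)$ with
\[
 \alpha=\frac{r(1+\vartheta)}{1-r\vartheta},\qquad
 \eta=\frac{\vartheta(1+r)}{(1+\vartheta)(1+r\vartheta)}.
\]
Hence $m_j=p_0(-\alpha)^j+\rho(1-j\eta)$. Since $m_1=0$, we have
$p_0\alpha=\rho(1-\eta)$ and $\rho=\alpha/(1+\alpha-\eta)$. It follows that
$m_2=\rho n_2$ and $m_3=\rho n_3$, where
\[
 n_2=1-2\eta+(1-\eta)\alpha,\qquad n_3=1-3\eta-(1-\eta)\alpha^2 .
\]
Both $\alpha$ and $\eta$ increase with $r$ and with $\vartheta$. From
$\vartheta<r\leq5^{-1/2}$ we get $\eta<r<\alpha<0.81$ and $\eta<0.373$. In
particular $n_2>0$. So $B$ has the sign of $\mathcal R-1$, where
\[
 \mathcal R(\alpha,\eta)=\frac{n_3^2\,(1+\alpha-\eta)}{2\alpha\,n_2^3}.
\]

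The function $n_3$ decreases in both variables. Where $n_3>0$, so does
$\mathcal R$. For $\alpha$ this is immediate. For $\eta$, use
$n_2\geq(1+\alpha)n_3$ and $\alpha<0.81$ to get
\[
 \partial_\eta\ln\mathcal R<\frac{6+3\alpha}{n_2}-\frac{6-2\alpha^2}{n_3}
 \leq-\frac{\alpha(3-2\alpha-2\alpha^2)}{n_2}<0 .
\]
Also $\partial_r\mathcal H>0$, so the root $\vartheta$ of $\mathcal H$
increases with $r$. Thus at $\beta_l$ both $\alpha$ and $\eta$ decrease with
$k$.

Since $\mathcal H(34^{-1/2},0.1557)<-0.0006$, every $k\geq34$ has
$\vartheta<0.1557$, $\alpha<0.204$ and $\eta<0.154$. Then $n_3>0$ and
$\mathcal R>\mathcal R(0.204,0.154)>1.006$.

Since $\mathcal H(33^{-1/2},0.1577)>0.0007$, every $5\leq k\leq33$ has
$\vartheta>0.1577$, $\alpha>0.207$ and $\eta>0.155$. If $n_3>0$, then
$\mathcal R<\mathcal R(0.207,0.155)<0.98$. If $n_3\leq0$, then $\eta<\alpha$
forces $\alpha>0.3$, and
\[
 |n_3|\leq0.119+0.627\alpha^2\leq0.9\sqrt\alpha\,(0.254+0.627\alpha)
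 \leq0.9\sqrt\alpha\,n_2 .
\]
Moreover $n_2\geq(1-\eta-\eta^2)(1+\alpha-\eta)>0.48(1+\alpha-\eta)$. Together
these give $\mathcal R<0.85$.
\end{proof}

\subsection{Degrees six to thirty-four}

We prove Theorem~\ref{thm:cont}. Here $B<0$ near $\beta_l$. For $\beta$
slightly above $\beta_l$, put $\epsilon=(k\lambda^2-1)/|B|$. Consider the
mean-zero laws on $\Xi$ with $\epsilon/2\leq v\leq2\epsilon$ and
$w\leq\epsilon^{3/2}$. They form a convex, weakly compact set, which contains
the symmetric law on $\pm\sqrt\epsilon\,\varphi$. On this set
Lemma~\ref{lem:exp} gives
\[
 \hat v=v+|B|v(\epsilon-v)+O(\epsilon^{9/4}),\qquad\hat w\leq\epsilon^{3/2}.
\]
So the 1RSB map, which is continuous, sends the set into itself. The
Schauder--Tychonoff theorem gives a solution.

Conversely, a solution of small positive variance has $v>0$ and $w=O(v^2)$, by
the second estimate in Eq.~(\ref{eq:exp}). The first estimate then gives
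$1=k\lambda^2+Bv+O(v^{3/2})$. This is impossible if $k\lambda^2\leq1$. \qed

\section{Condensation precedes the local instability}
\label{sec:cond}

In this section we prove Theorem~\ref{thm:main}(a), and hence
$\beta_c<\beta_l$.

\subsection{Degree five}

For $k=4$, Eqs.~(\ref{eq:fp}) and (\ref{eq:Phi}) give, as $\beta\to\infty$,
\[
 \Phi(\beta)+\frac38\beta
 =-\ln u+\frac32\ln\frac{1+s}{z}+\frac38\ln\frac{u}{1-u}
 \longrightarrow\frac18\ln\frac{16}{27}<0 .
\]
This negative entropy is the usual first-moment obstruction (compare
\cite{BWZ,GS}). It gives $2\Phi(\beta)<\Phi(2\beta)$ for large $\beta$. On
every graph $Z(2\beta)\leq Z(\beta)^2$. By Jensen's inequality and
Lemma~\ref{lem:first},
\[
 \limsup N^{-1}\E\ln Z(2\beta)\leq2\Phi(\beta)<\Phi(2\beta).
\]
Since $\beta_l=\infty$, this proves (a).

\subsection{Degrees thirty-five and above}

We work at $\beta_l$, where $k\lambda^2=1$ and $B>0$. The idea is that a very
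short hint lets BP predict a much larger set of withheld edges of the planted
graph. No hint can do this on an ordinary random graph.

Fix a small $\epsilon>0$ and then a much smaller $\delta>0$. Put
$h=\delta^{3/2}$. Independently, cut each edge with probability $\delta$ and
disclose the star of each vertex with probability $h$. For each half-edge $g$,
regarded as a stem, define $\xi_g^{(n)}\in\Xi$ recursively, starting from
$\xi_g^{(0)}=0$. If the vertex of $g$ is disclosed and has type $c$, set
$\xi_g^{(n+1)}=\mathbf 1_c/p_c-1$. Otherwise apply Eq.~(\ref{eq:update}) to the
messages $\xi^{(n)}$ of its children, using $0$ for a cut edge. This rule makes
sense on any graph and for any list of disclosed stars. On the tree it gives
the exact function $\xi$ of the data used.

\emph{Growth on the tree.} Let $v_n,w_n$ be the moments of $\xi^{(n)}$ and put
$\omega_n=v_n^2+h$. Suppose that $v_n\leq\epsilon$ and $w_n\leq A\omega_n$,
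where $A$ is a constant to be chosen. For $\epsilon,\delta$ small in terms of
$A$ we have $(v_n+w_n)^2\leq3\omega_n$. Also
$2\delta v_n\leq\delta^{1/4}\omega_n$. Cutting multiplies the input moments by
$1-\delta$, so Lemma~\ref{lem:exp} gives
\[
 v_{n+1}=v_n+Bv_n^2+c_1h
 +O\bigl(\delta^{1/4}\omega_n+A^{1/2}\omega_n^{5/4}\bigr),\qquad
 w_{n+1}\leq\tfrac12w_n+O(\omega_n).
\]
Here $c_1>0$ is the value of $v$ at a disclosed vertex, and the implied
constants do not depend on $A$. Choose $A$ large, and then $\epsilon$ and
$\delta$ small. We obtain
\[
 v_n+\tfrac12\min(B,c_1)\,\omega_n\leq v_{n+1}\leq2\epsilon,\qquad
 w_{n+1}\leq A\omega_n\leq A\omega_{n+1}.
\]
Since $v_0=w_0=0$ and $\omega_n\geq h$, some finite $n$ has
$\epsilon<v_n\leq2\epsilon$ and $w_n\leq5A\epsilon^2$. Fix this $n$ and put
$a_g=\ell\xi_g^{(n)}$. These scores are bounded independently of $\delta$.

Let $\{g,g'\}$ be a cut edge of the tree. The joint law of the data on its two
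sides has density $1+\mathcal K(\xi_g,\xi_{g'})$ with respect to the product of
their laws. By Eq.~(\ref{eq:K}),
\begin{equation}
 \E a_ga_{g'}=-rm_2v_n^2+O(v_nw_n)\leq-\kappa
 \label{eq:corr}
\end{equation}
for small $\epsilon$, where $\kappa>0$ does not depend on $\delta$.

\emph{A test on the graph.} Let $\mathcal S=-\sum a_ga_{g'}$, with the sum over
the cut edges. Let $\mathcal E$ be the event that at most $\delta KN$ edges are
cut and that \emph{some} list of at most $2hN$ disclosed stars gives
$\mathcal S\geq\kappa\delta N$. This event depends only on $G$ and the cut.

By Lemma~\ref{lem:first} and Eq.~(\ref{eq:corr}), the true list gives
$\E^*\mathcal S\geq(\kappa\delta K/2-o(1))N$. We have $\mathcal S=O(N)$, and
the two size bounds hold with probability tending to one. So
$\PP^*(\mathcal E)$ is bounded away from zero.

Under $\PP$, condition on the uncut edges and fix a list. The scores are then
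fixed, and the $j$ free half-edges are matched uniformly. We may assume
$2\leq j\leq2\delta KN$. The mean of $\mathcal S$ is
\[
 \frac{\sum_ga_g^2-(\sum_ga_g)^2}{2(j-1)}\leq\max_ga_g^2 .
\]
By Azuma's inequality, $\mathcal S\geq\kappa\delta N$ has probability at most
$2e^{-c_2\kappa^2\delta N}$, with $c_2>0$ independent of $\delta$. The number
of lists is $e^{O(h\ln(1/h))N}$, and $h\ln(1/h)=o(\delta)$. For small $\delta$
we therefore have $\PP(\mathcal E)\leq e^{-2c_3N}$ with $c_3>0$. Thus
$\PP^*(\mathcal E,\ Z\leq e^{c_3N}\E Z)\leq e^{-c_3N}$, and so
\begin{equation}
 \liminf\PP^*\bigl(Z>e^{c_3N}\E Z\bigr)>0\qquad\text{at }\beta_l.
 \label{eq:big}
\end{equation}

\emph{Moving below $\beta_l$.} Let $\beta=\beta_l-\zeta$ with $\zeta>0$ small.
Suppose that $N^{-1}\E\ln Z\to\Phi$ at $\beta$ along a subsequence. By
concentration, the event $|\ln(Z/\E Z)|\leq\zeta N$ then has probability
tending to one, so its planted probability is at least $e^{-2\zeta N}$. Hence
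at $\beta_l$ the event $Z\leq e^{3\zeta N}\E Z$ has planted probability at
least $e^{-4\zeta N}$. Apply Lemma~\ref{lem:close} to this event and the one in
Eq.~(\ref{eq:big}), with $\eta=c_3/(2C_0)$. For small $\zeta$ we get two graphs
that differ at no more than $\eta N$ half-edges, while their values of $\ln Z$
differ by more than $(c_3-3\zeta)N>C_0\eta N$. This contradicts
Lemma~\ref{lem:repair} and proves (a).

\section{The dynamical transition precedes condensation}
\label{sec:dyn}

\begin{proposition}\label{prop:window}
For every $K\geq5$ and $\beta_0<\beta_l$ there are $\delta,\gamma>0$ with the
following property. If RS fails somewhere in
$I=[\beta_0-\delta,\beta_0+\delta]$, then $M_\infty>0$ throughout $I$. In that
case there is also an infinite set of sizes along which the statement about
Markov chains in Theorem~\ref{thm:main}(c) holds at every $\beta\in I$ where RS
holds.
\end{proposition}

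We show that overlaps at a small fixed distance from $\pi\otimes\pi$ are
exponentially rare, that more distant overlaps are much less rare, and that the
resulting barrier traps the dynamics.

\subsection{A barrier at small overlap}

\begin{lemma}\label{lem:barrier}
There are $c_4,r_0>0$ such that, uniformly for $\beta$ near $\beta_0$ and for
distributions $q$ with $\|q-\pi\otimes\pi\|\leq r_0$,
\[
 \E\sum_{\sigma,\tau:\,O(\sigma,\tau)=q}W(\sigma)W(\tau)
 \leq\exp\bigl[N\bigl(2\Phi-c_4\|q-\pi\otimes\pi\|^2\bigr)+O(\ln N)\bigr].
\]
\end{lemma}

\begin{proof}
We use a deformation argument in the spirit of \cite{WF}. Work with mean-zero
functions in $L^2(\pi\otimes\pi)$. Let $S$ reverse both labels. Let
$(C\phi)(x)=\E[\phi(x_2)|x_1=x]$, where $x_1,\dots,x_K$ are the pairs of labels
of two independent stars of law $\nu$. Both operators are self-adjoint. The
variance of $\sum_j\phi(x_j)$ is $K\langle\phi,(1+kC)\phi\rangle$, so
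$1+kC\geq0$.

The operator $CS$ is the tensor square of the transition from the stem label of
a vertex to that of a child. This transition factors through the type, and the
two factors taken in the opposite order give $T$. So the nonzero eigenvalues of
$CS$ are roots of $\chi$ or products of two roots. By Eq.~(\ref{eq:roots}) and
$\beta<\beta_l$, none lies in $[1/k,\infty)$. Thus
$S-\theta kC=(1-\theta kCS)S$ is invertible for $0\leq\theta\leq1$, and $S-kC$
has the same signature as $S$.

Let $Q(\phi)=\langle\phi,(S-kC)\phi\rangle$, and let $V$ be the positive
spectral subspace of $S-kC$. If $S\phi=-\phi$, then $Q(\phi)\leq0$. So
$\phi\mapsto f=\phi+S\phi$ is injective on $V$. By dimension it maps $V$ onto
the functions with $Sf=f$. For $\phi\in V$,
\begin{equation}
 c_5\|\phi\|_2^2\leq Q(\phi)
 =\tfrac12\|f\|_2^2-\langle\phi,(1+kC)\phi\rangle
 \leq\tfrac12\|f\|_2^2\leq2\|\phi\|_2^2,
 \label{eq:Q}
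\end{equation}
where $c_5>0$ is uniform near $\beta_0$.

A possible overlap has the form $q=(1+f)\,\pi\otimes\pi$ with $Sf=f$. Choose
the corresponding $\phi\in V$. By Stirling's formula, a fixed pair of labelings
with overlap $q$ is compatible with $G$ with probability at most
$\exp[-NKH(q)/2+O(\ln N)]$, where $H$ is the entropy. Multiply and divide the
weight of the pair by the product of $(m\otimes m)e^\phi$ over all half-edges.
This product depends only on $q$. Then extend the sum to all pairs of
labelings. Up to $O(N^{-1}\ln N)$, the exponential rate is at most
\[
 2\Phi+\ln\E e^{\sum_j\phi(x_j)}-K\langle f,\phi\rangle
 +\frac K2\sum_xq(x)\ln(1+f(x))
 =2\Phi-\frac K2Q(\phi)+O(\|f\|_2^3).
\]
Here we used $\langle f,\phi\rangle=\|f\|_2^2/2$. Equation~(\ref{eq:Q})
completes the proof.
\end{proof}

Let $\pi_0$ be $\pi$ at $\beta_0$. Put $\epsilon=r_0/8$ and
$\Delta(\sigma,\tau)=\|O(\sigma,\tau)-\pi_0\otimes\pi_0\|$. We keep $\beta$ so
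close to $\beta_0$ that Lemma~\ref{lem:barrier} applies and
$\|\pi\otimes\pi-\pi_0\otimes\pi_0\|\leq\epsilon/2$. Let $Z_{\rm sh}$ be the
total weight $W(\sigma)W(\tau)$ of the legal pairs in the \emph{shell}
$4\epsilon\leq\Delta\leq5\epsilon$. There are polynomially many overlaps, so
for some $0<\gamma\leq\epsilon$ and all large $N$,
\begin{equation}
 \E Z_{\rm sh}\leq e^{-4\gamma N}(\E Z)^2 .
 \label{eq:shell}
\end{equation}

\subsection{The weight beyond the barrier}

Define two sums over the legal configurations $\tau$ of $G$:
\begin{align*}
 Y(G,\sigma)&=\sum_\tau W(\tau)\,
 \mathbf 1\{\Delta(\sigma,\tau)>7\epsilon,\ \|O(\tau)-\pi_0\|\leq\epsilon\},\\
 Y'(G,\sigma)&=\sum_\tau W(\tau)\,
 \mathbf 1\{\Delta(\sigma,\tau)>5\epsilon,\ \|O(\tau)-\pi_0\|\leq2\epsilon\}.
\end{align*}

\begin{lemma}\label{lem:crit}
If $\PP^*(Y\geq e^{-\delta N}\E Z)\leq e^{-\delta N}$ for some $\delta>0$ and
all large $N$, then RS holds at $\beta$.
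\end{lemma}

\begin{proof}
We have $Z\leq Y+Z_1+Z_2$, where $Z_1$ is the weight of the $\tau$ with
$\Delta\leq7\epsilon$, and $Z_2$ is that of the $\tau$ with
$\|O(\tau)-\pi_0\|>\epsilon$. Lemma~\ref{lem:barrier} gives
$\E^*Z_1\leq e^{o(N)}\E Z$. Also
$\E^*[Z_2/Z]=\PP^*(\|O(\sigma)-\pi_0\|>\epsilon)$, which is exponentially small
by Lemma~\ref{lem:first}. So $Z\leq e^{o(N)}\E Z$ with planted probability
tending to one. Since $\PP^*(Z<\E Z/4)\leq1/4$, a change of measure gives
$\PP(Z\geq\E Z/4)\geq e^{-o(N)}$. Concentration and Jensen's inequality then
give $N^{-1}\E\ln Z\to\Phi$.

For every $\zeta>0$, the event $Z\geq e^{-\zeta N}\E Z$ therefore has
probability tending to one. On it, $\PP\leq e^{\zeta N}\PP^*$. Draw $G$ and two
independent samples $\sigma,\tau$ from $\mu$, and restrict to this event. For
small $\zeta$, the probability that $\|O(\tau)-\pi_0\|>\epsilon$ tends to zero.
The probability that $\tau$ is counted in $Y(G,\sigma)$ is at most
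$2e^{(\zeta-\delta)N}$. For any $\omega>0$, Lemma~\ref{lem:barrier} bounds the
probability that $\omega\leq\|O(\sigma,\tau)-\pi\otimes\pi\|\leq8\epsilon$ by
$e^{(2\zeta-c_4\omega^2+o(1))N}$. Taking $\zeta$ small proves that the overlap
converges.
\end{proof}

Choose $\eta\leq\epsilon/5$ with $C_0\eta\leq\gamma/2$. Then choose
$\delta<\gamma/10$ so small that the restrictions on $\beta$ hold on $I$, and
that Lemma~\ref{lem:close} applies at $\beta_0$ to events of probability
$e^{-3\delta N}$. Suppose RS fails at a point of $I$. Apply
Lemma~\ref{lem:crit} at that point and then move to $\beta_0$. For infinitely
many $N$, the event $U=\{Y\geq e^{-3\delta N}\E Z\}$ has planted probability at
least $e^{-3\delta N}$ at $\beta_0$. We claim that for all large $N$ of this
kind,
\begin{equation}
 \PP^*\bigl(Y'<e^{-\gamma N}\E Z\bigr)\leq e^{-\delta N}
 \qquad\text{at every }\beta\in I .
 \label{eq:far}
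\end{equation}
Otherwise $U'=\{Y'<e^{-(\gamma-2\delta)N}\E Z\}$ also has planted probability
at least $e^{-3\delta N}$ at $\beta_0$. Take $(G,\sigma)\in U$ and
$(G',\sigma')\in U'$ from Lemma~\ref{lem:close}. Replacing $\sigma$ by
$\sigma'$, and $\tau$ by its image in Lemma~\ref{lem:repair}, moves the overlap
by at most $5\eta\leq\epsilon$. Hence
$Y'(G',\sigma')\geq e^{-C_0\eta N}Y(G,\sigma)$. This is impossible, because
$C_0\eta+5\delta<\gamma$.

\subsection{Trapping of the dynamics}

Fix $\beta\in I$, a graph $G$, and a $\mu$-reversible kernel $P$ that changes
at most $\gamma N$ labels per step. Draw $\sigma_0$ from $\mu$, and call it
good if $Y'(G,\sigma_0)\geq e^{-\gamma N}\E Z$. If it is good, draw $\tau$ from
the terms of $Y'(G,\sigma_0)$ in proportion to their weights. Run the chain
from $\sigma_0$, independently of $\tau$.

On the good event, the joint law of $(\sigma_0,\tau)$ is at most
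$\mu(\sigma_0)W(\tau)e^{\gamma N}/\E Z$. Since $\mu$ is stationary, the same
bound holds for $(\sigma_t,\tau)$. One step changes $\Delta(\sigma_t,\tau)$ by
less than $\epsilon$, so the chain cannot jump over the shell. Hence, except
with probability at most
\[
 \varepsilon(G)=\mu(\text{not good})+2e^{2\gamma N}\frac{Z_{\rm sh}}{Z\,\E Z},
\]
$\sigma_0$ is good and $\Delta(\sigma_t,\tau)>5\epsilon$ for all
$t\leq e^{\gamma N}$. Call $G$ \emph{trapping} if $\varepsilon(G)\leq1/2$. This
notion does not depend on $P$. Equations~(\ref{eq:shell}) and (\ref{eq:far})
give $\E^*\varepsilon(G)\leq3e^{-\delta N}$, so
$\PP^*(G\text{ is not trapping})\leq6e^{-\delta N}$. If RS holds at $\beta$,
then $Z\geq e^{-\delta N/2}\E Z$ with probability tending to one. In that case
$G$ is also trapping with probability tending to one under $\PP$.

Define
\[
 f_{x,g}(\sigma)=\mathbf 1\{\sigma_g=x\}-\pi(x),\qquad
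 F_{gg'}=\sum_xf_{x,g}f_{x,g'},\qquad
 \mathcal C_t=\frac1{(NK)^2}\sum_{g,g'}\|P^tF_{gg'}\|_\mu^2,
\]
where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Note that $|F_{gg'}|\leq2$. If
$\Delta(\sigma_t,\tau)>5\epsilon$, then $O(\sigma_t,\tau)-\pi\otimes O(\tau)$
has $\ell^1$ norm at least $2\epsilon$. The sum of the squares of its $25$
entries is therefore at least $4\epsilon^2/25$. This sum of squares equals the
average of $F_{gg'}(\sigma_t)\mathbf 1\{\tau_g=\tau_{g'}\}$ over $g,g'$. Take
expectations, conditioning first on $\sigma_0$ and $\tau$, and use the
Cauchy--Schwarz inequality. On a trapping graph we obtain
\begin{equation}
 \mathcal C_t\geq(2\epsilon^2/25)^2\qquad\text{for all }t\leq e^{\gamma N}.
 \label{eq:Ct}
\end{equation}
By reversibility,
\[
 \mathcal C_t=\E\sum_{x,y}\Bigl(\frac1{NK}\sum_g
 f_{x,g}(\sigma_0)f_{y,g}(\sigma_{2t})\Bigr)^2
 \leq9\,\E\|O(\sigma_0,\sigma_{2t})-\pi\otimes\pi\|^2 .
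\]
This proves Eq.~(\ref{eq:memory}), after decreasing $\gamma$.

It remains to show that $M_\infty(\beta)>0$. Fix a radius $n$. Let $P_i$
resample, from the conditional law under $\mu$, all edges with both ends within
distance $n$ of vertex $i$. Each $P_i$ is an orthogonal projection. Take
$P=N^{-1}\sum_iP_i$. For $F=F_{gg'}$ and $F'=P^{2t}F$, the spectral theorem
gives
\[
 \|(1-P_i)F'\|_\mu^2\leq N\langle F',(1-P)F'\rangle_\mu
 \leq4N\max_{0\leq y\leq1}y^{4t}(1-y)\leq N/t .
\]
Therefore
\begin{equation}
 \|P^tF\|_\mu^2=\langle P_iF,F'\rangle_\mu+\langle F,(1-P_i)F'\rangle_\mu
 \leq2\|P_iF\|_\mu+2\sqrt{N/t}.
 \label{eq:block}
\end{equation}
Let $i$ be the vertex of $g$. If $g'$ lies outside the ball around $i$, which
excludes only $O(1)$ choices, then $|P_iF|\leq\sum_x|P_if_{x,g}|$.

Under the tree measure, let $J_n$ be the $\ell^1$ distance between $\nu$ and
the conditional law of the central star given the labels on the edges leaving
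the ball. When a ball of $G$ is a tree, the conditional law of its interior is
the same as under the tree measure. Put $t=N^2$ and average
Eq.~(\ref{eq:block}) in the planted ensemble. Lemma~\ref{lem:first} and
Eq.~(\ref{eq:Ct}) give
\[
 2(\E J_n^2)^{1/2}\geq(2\epsilon^2/25)^2\qquad\text{for every }n .
\]
The labels leaving the ball are generated from the types at distance $n$. Given
the central star, the $K$ branches are independent, and each depends on that
star only through the type of its top vertex. So $M_\infty=0$ would imply
$\E J_n^2\to0$. This proves Proposition~\ref{prop:window}. \qed

\subsection{Completion of the proof of Theorem~\ref{thm:main}}

As $\beta\to-\infty$, the quantities $u$, $s$ and $s/(u+s)$ tend to zero.
Whatever the type of a vertex, all its grandchildren then have type $0$ with
probability tending to one. Couple two type processes two generations at a
time, using identical subtrees below vertices where they agree. For very
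negative $\beta$, each disagreement produces fewer than one new disagreement on
average. Hence $M_\infty=0$ for such $\beta$, and RS holds there by
Proposition~\ref{prop:window}. So $\beta_d$ and $\beta_c$ both exceed
$-\infty$.

By Sec.~\ref{sec:cond}, $\beta_c<\beta_l$. Proposition~\ref{prop:window} with
$\beta_0=\beta_c$ now gives (c), and with it $\beta_d<\beta_c$.

For (b) we use a form of the robust non-reconstruction argument of \cite{JM}.
Since $\beta_d<\beta_l$, there is a Euclidean norm on functions modulo
constants for which $k|T|^2\leq\theta<1$ near $\beta_d$. Measure variances in
this norm, which changes them by a bounded factor. Equation~(\ref{eq:first})
gives $M_{n+1}\leq\theta M_n+O(M_n^2)$. So near $\beta_d$, the limit $M_\infty$
is either zero or larger than a fixed positive constant. In the original norm,
$M_\infty$ is a decreasing limit of continuous functions of $\beta$, and so it
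is upper semicontinuous. The definition of $\beta_d$ then gives
$M_\infty(\beta_d)>0$. \qed

\section{Conclusion}

On random regular graphs, the FVS spin glass has a discontinuous dynamical
transition and a separate condensation transition at degree five and at every
degree from thirty-five on. The two cases have different causes. At degree five
the RS entropy becomes negative, while the local instability is reached only at
zero temperature. From degree thirty-five on, the quadratic term of the 1RSB
equation amplifies weak information, and this forces condensation before the
instability.

For $6\leq K\leq34$ our result is local. The equalities
$\beta_d=\beta_c=\beta_l$, which the numerical data of \cite{QZZ} support in
this range, remain unproved. We also give no explicit bounds on the gaps in
Theorem~\ref{thm:main}, and we do not treat Erd\H{o}s--R\'enyi graphs.

\appendix

\section{The first moment}
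\label{app:first}

We prove Lemma~\ref{lem:first}. Let $\nu'$ be a possible empirical distribution
of stars. Its label distribution $\pi'$ is invariant under reversal. By
Stirling's formula, it contributes $\exp[N\mathcal A(\nu')+O(\ln N)]$ to
$\E Z$, where
\[
 \mathcal A(\nu')=H(\nu')+\E_{\nu'}\ln\psi-\frac K2H(\pi').
\]
We show that $\nu$ is the unique maximizer among the distributions on the
support of $\psi$ with $\pi'$ invariant under reversal.

Let $\rho'$ and $e$ be the fractions of occupied and of pointing vertices. They
determine $\pi'$, with $\pi'(+,-)=e/K$ and $\pi'(-,0)=y:=\rho'-2e/K$. They
range over the triangle $0\leq e\leq\rho'$, $\rho'+y\leq1$, on which $\rho'<1$.
For given $(\rho',e)$, the entropy $H(\nu')$ is maximal exactly when the
pointer is uniform and the second symbols are independent given the first, with
the conditional laws given by $\pi'$. With $\Lambda(x)=-x\ln x$, the resulting
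value of $\mathcal A$ is
\[
 -\beta(1-\rho')+e\ln K+\Lambda(e)+\Lambda(\rho'-e)+K\Lambda(y)
 +\frac K2\Lambda(1-\rho'-y)-k\Lambda(1-\rho')-K\Lambda(\rho'-e/K).
\]
Move from a boundary point a fraction $\theta$ of the way to an interior point.
The value changes by a multiple of $\theta\ln(1/\theta)$, plus $O(\theta)$.
Away from the origin the multiple is positive, because only terms with positive
coefficients have vanishing arguments. From the origin toward $(\rho',e)$, the
multiple is $\rho'-e>0$. So every maximizer is positive on the whole support of
$\psi$.

Lagrange's condition now gives $\nu'\propto\psi\prod_jm'(x_j)$, where
$m'=\sqrt{\pi'}\exp(\varkappa)$ and $\varkappa(\bar x)=-\varkappa(x)$. Thus
$\pi'(x)=m'(x)m'(\bar x)$. Taking a marginal of $\nu'$ yields
\[
 m'(\bar x)\propto\sum_{x_2,\dots,x_K}\psi(x,x_2,\dots,x_K)
 \prod_{j\geq2}m'(x_j).
\]
The right side depends only on the first symbol of $x$. So $m'$ takes three
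values, which we can scale to be $1-u$, $u+s$ and $u$. The relation then
becomes Eq.~(\ref{eq:fp}). Hence $\nu'=\nu$, and substitution gives
$\mathcal A(\nu)=\Phi$.

The constraints on $\nu'$ define a rational polytope. Each rational point is
realized by a legal configuration on some finite graph. Disjoint copies of that
graph, together with boundedly many empty vertices, approximate the point for
all large admissible $N$. So $\E Z=e^{N\Phi+o(N)}$, and compactness gives the
exponential bound.

Finally, fix $\sigma$ and expose the planted matching outward from a random
vertex. A half-edge with label $x$ is joined to a uniform free half-edge with
label $\bar x$. Up to $o(1)$, the new star has law $\nu$ conditioned on that
label, and no cycle is closed in a bounded number of steps. This is the tree
measure. \qed

\section{Proximity of planted events}
\label{app:close}

We prove Lemma~\ref{lem:close}. There are polynomially many empirical
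distributions of stars. So $U$ intersects one of them, say $\nu_1$, in planted
probability at least $e^{-2\delta N}$. Choose $\nu_2$ in the same way for $U'$.
Fix a small $\omega>0$. By Lemma~\ref{lem:first}, both lie within $\omega$ of
$\nu$ if $\delta$ is small. Take labelings $\sigma,\sigma'$ with these star
distributions that agree outside a set $\mathcal D$ of $n\leq K\omega N$
half-edges. By invariance under permutations of the vertices,
$\PP^*(U|\sigma)$ and $\PP^*(U'|\sigma')$ are at least $e^{-2\delta N}$.

Let $G$ and $G'$ be uniform matchings compatible with $\sigma$ and $\sigma'$.
Their laws are invariant under the group $\Pi$ of label-preserving permutations
of the half-edges outside $\mathcal D$. In each matching, at most $n$ of these
half-edges are joined to $\mathcal D$. Pair off as many as possible of the
equally labeled edges of $G$ and $G'$ that avoid $\mathcal D$. This gives an
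element of $\Pi$ that carries $G'$ to a matching differing from $G$ at no more
than $3n$ half-edges. Now apply one independent uniform element of $\Pi$ to
both matchings. This restores both marginal laws, so we have a coupling of $G$
and $G'$ at distance at most $3n$.

Azuma's inequality also holds for uniform compatible matchings. The proof is
the same, since exchanging two equally labeled half-edges preserves
compatibility. Apply it to the distance from $G$ to the set of matchings $G_1$
with $(G_1,\sigma)\in U$. This distance vanishes with probability at least
$e^{-2\delta N}$. So it is $O(\sqrt\delta\,N)$ with probability tending to one.
The same holds for $G'$ and $U'$. By the triangle inequality, $U$ and $U'$
contain elements at distance at most $3K\omega N+O(\sqrt\delta\,N)$. This is at
most $\eta N$ for small $\omega$ and $\delta$. \qed

\end{document}
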